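# The Number of Modules in Multiple Resolution Modularity with a Negative Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu, Wang, Zhang and Zhang proposed a modified modularity $MQ_\lambda$ and showed that its optimization gives at most two modules when $\lambda<-1$. We ask how many modules it can give when $-1\le\lambda<0$. Networks are simple and have no isolated nodes, and a module is a community with a positive contribution to modularity. Firstly, we prove that an optimal partition consisting only of modules has at most $1+\lfloor 1/(1-2^{\lambda})\rfloor$ communities, whatever the size of the network, and that this number is attained for every such $\lambda$. Secondly, optimal partitions do consist only of modules whenever the maximum modularity is at least an explicit multiple, depending on $\lambda$, of the maximum degree divided by the number of links. Finally, without this condition there is a threshold at $\lambda=-1/2$. For $-1\le\lambda\le-1/2$ the number of modules is bounded by an absolute constant, while for each $-1/2<\lambda<0$ it can be linear in the number of nodes.

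**Keywords** Complex network; Community structure; Modularity; Multiple resolution; Resolution limit

## 1 Introduction

A common way to find the communities of a network is to maximize a quality function over all partitions of its nodes. The number of communities is then chosen by the function, so it matters which numbers the function is able to choose.

The best known quality function is the modularity of Newman and Girvan [9]. Fortunato and Barthélemy [5] found that it has a resolution limit: in a network with $L$ links, it tends to merge adjacent communities with fewer than about $\sqrt L$ links. Tuning parameters that shift this scale were introduced in [1, 11], and their limitations were studied in [6].

Xu, Wang, Zhang and Zhang [12] took another approach. Their function $MQ_\lambda$, with $-1\le\lambda\le1/2$, divides the contribution of each community by the $\lambda$th power of its number of internal links. Negative values of $\lambda$ are meant to reveal coarse structure. Their Theorem 5 shows that at most two modules survive when $\lambda<-1$. We know of no corresponding result for $-1\le\lambda<0$.

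In this paper, we ask how many modules $MQ_\lambda$ optimization can detect in that interval. Firstly, for optimal partitions consisting only of modules, the exact answer is

$$K(\lambda)=1+\left\lfloor\frac1{1-2^{\lambda}}\right\rfloor \tag{1.1}$$

(Theorems 2 and 7). Secondly, all optimal partitions are of this kind unless the maximum modularity is small in terms of the maximum degree divided by $L$ (Theorem 4). Thirdly, over all simple networks the number of modules is bounded if and only if $\lambda\le-1/2$ (Theorems 6 and 8). Finally, we compare these results with those known for other quality functions.

## 2 Multiple resolution method

Throughout, a network is a simple graph without isolated nodes. It has node set $V$, $n$ nodes, $L$ links and maximum degree $\Delta$. For $A\subseteq V$, let $l_A$ be the number of links inside $A$ and $d_A$ the total degree of $A$. The function of [12] is

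$$MQ_\lambda=\sum_A l_A^{-\lambda}\left[\frac{l_A}{L}-\Big(\frac{d_A}{2L}\Big)^2\right],$$

where $A$ runs over the communities of a partition. Modularity is $MQ_0$, and its maximum is denoted by $Q_{\max}$. We assume $-1\le\lambda<0$ and put

$$\mu=-\lambda\in(0,1],\qquad a=1-2^{-\mu}\in(0,1/2].$$

Let $e(A,B)$ be the number of ordered pairs of adjacent nodes in $A\times B$, divided by $2L$. Define

$$x(A)=\frac{l_A}L,\quad v(A)=\frac{d_A}{2L},\quad q(A)=x(A)-v(A)^2,\quad w(A,B)=v(A)v(B)-e(A,B).$$

We call $v(A)$ the *volume* of $A$. The function $w$ is additive in each argument, and for disjoint $A,B$,

$$q(A)=w(A,V\setminus A)=q(V\setminus A),\qquad q(A\cup B)=q(A)+q(B)-2w(A,B). \tag{2.1}$$

With $f(A)=x(A)^\mu q(A)$ we have $MQ_\lambda=L^\mu\sum_Af(A)$. A partition maximizing this sum is *optimal*. As in [5], $A$ is a *module* if $q(A)>0$.

Fix an optimal partition. Denote its modules by $S_1,\dots,S_k$, with the abbreviations $x_i,v_i,q_i,w_{ij}$, and order them so that $x_1\ge\dots\ge x_k$. The nodes outside these modules are *unassigned*. Let $T$ be their set, and put

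$$\sigma=\sum_{u\in T}v(u)^2 .$$

A single node has $f=0$, so splitting $T$ into single nodes preserves optimality. We call the modules and the unassigned nodes *blocks*. Merging blocks cannot increase $MQ_\lambda$, so

$$x(X)^\mu q(X)\le\sum_{S_i\subseteq X}x_i^\mu q_i\qquad\text{for every union }X\text{ of blocks}. \tag{2.2}$$

## 3 Theoretical results

Put $a_{ij}=1-\big(x_i/(x_i+x_j)\big)^\mu$. Note that $a_{ij}\ge a$ when $i>j$.

**Lemma 1.** *Inequality (2.2) implies the following.*

(a) *$q(X)\le\sum_{S_i\subseteq X}q_i$ for every union $X$ of blocks.*

(b) *$v_iv_j\ge w_{ij}\ge(a_{ij}q_i+a_{ji}q_j)/2$ for $i\ne j$.*

(c) *$w(u,S_i)\ge-v(u)^2/2$ for $u\in T$.*

(d) *$\sum_{j\ne i}(a_{ij}q_i+a_{ji}q_j)\le2q_i+\sigma$ for every $i$.*

*Proof.* If $x(X)=0$, then $q(X)\le0$. Otherwise divide (2.2) by $x(X)^\mu$. This gives (a).

For (b), the upper bound follows from the definition of $w$. For the lower bound, take $X=S_i\cup S_j$ in (2.2), and use (2.1) and $x(X)\ge x_i+x_j$.

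For (c), take $X=S_i\cup\{u\}$ in (a). For (d), substitute (b) and (c) into $q_i=\sum_{j\ne i}w_{ij}+w(S_i,T)$. □

**Theorem 2.** *An optimal partition in which every community is a module has at most $K(\lambda)$ communities.*

*Proof.* The modules may differ greatly in size. We add the inequalities of Lemma 1(b) with weights that make equal sizes the worst case.

Firstly, we prove

$$\left(\sqrt{\frac{a_{ij}}{x_i}}+\sqrt{\frac{a_{ji}}{x_j}}\right)^2\ge2a\left(\frac1{x_i}+\frac1{x_j}\right). \tag{3.1}$$

For $0<\tau<1$ let

$$H(\tau)=\frac{1-\tau^\mu}{1-\tau}=\mu\int_0^1\big(s+(1-s)\tau\big)^{\mu-1}ds .$$

Since $\mu\le1$, the integrand is nonincreasing and log-convex in $\tau$. Integration preserves both properties, the second by Hölder's inequality. Hence $\sqrt H$ is nonincreasing and convex.

Take $\tau=x_i/(x_i+x_j)$. The left-hand side of (3.1), divided by $1/x_i+1/x_j$, is the square of $(1-\tau)\sqrt{H(\tau)}+\tau\sqrt{H(1-\tau)}$. By Jensen's inequality this is at least

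$$H\big(2\tau(1-\tau)\big)\ge H(1/2)=2a,$$

which proves (3.1).

Secondly, let $c_i=1/(x_iq_i)$. Lemma 1(b), the Cauchy–Schwarz inequality and (3.1) give

$$2w_{ij}(c_i+c_j)\ge(a_{ij}q_i+a_{ji}q_j)(c_i+c_j)\ge2a\left(\frac1{x_i}+\frac1{x_j}\right).$$

Since $T=\emptyset$, we have $\sum_{j\ne i}w_{ij}=q_i$. Summing over $i<j$ therefore gives

$$2\sum_i\frac1{x_i}\ge2a(k-1)\sum_i\frac1{x_i},$$

so $k\le1+1/a$. □

Only merges of two modules were used. The bound thus holds for every partition into modules that no such merge improves. Some values are:

| $\lambda$ | $-1$ | $-0.5$ | $-0.3$ | $-0.2$ | $-0.1$ | $-0.01$ |
|---|---|---|---|---|---|---|
| $K(\lambda)$ | 3 | 4 | 6 | 8 | 15 | 145 |

To treat unassigned nodes, we group them with the smaller modules and try to merge this group into a larger module.

**Lemma 3.** *Suppose that (2.2) holds and $T\ne\emptyset$. Let $1\le h\le k$, with $h=k$ or $ah\ge3$. Put $R=T\cup S_{h+1}\cup\dots\cup S_k$ and $b=h-1+1/a$. Then*

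$$\sum_{j>h}q_j\le\frac\sigma a,\qquad q_j\le\frac{\sigma}{ah-2}\quad(j>h), \tag{3.2}$$

$$q_i\min\left\{1,\frac{v(R)^2+2v_iv(R)-b\sigma}{x_i}\right\}\le\Big(b+\frac1a\Big)\frac\sigma a\quad(i\le h). \tag{3.3}$$

*Proof.* For $j>h$, Lemma 1(d) gives $(ah-2)q_j+a\sum_{i>j}q_i\le\sigma$. This implies both parts of (3.2), the first by taking $j=h+1$.

By (2.1) and Lemma 1(a), $\sum_{i\le h}w(R,S_i)=q(R)\le\sigma/a$. Each term of this sum is at least $-\sigma/2$, by Lemma 1(b) and (c). Hence, for $i\le h$,

$$E_i:=2w(R,S_i)-q(R)\le q(R)+(h-1)\sigma\le b\sigma .$$

Now $q(R\cup S_i)=q_i-E_i$. Consequently $x(R\cup S_i)=x_i(1+y)$, where

$$y=\frac{v(R)^2+2v_iv(R)-E_i}{x_i}\ge0 .$$

Applying (2.2) to $R\cup S_i$, we obtain $q_i-E_i\le(1+y)^{-\mu}q_i+\sigma/a$. The function $1-(1+y)^{-\mu}$ is increasing and concave, with values $0$ and $a$ at $y=0$ and $y=1$. It is therefore at least $a\min\{1,y\}$, and (3.3) follows. □

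**Theorem 4.** *If*

$$Q_{\max}\ge\frac{72}{a^3}\cdot\frac\Delta L, \tag{3.4}$$

*then every optimal partition consists only of modules, and so has at most $K(\lambda)$ communities.*

*Proof.* Let $F=\sum_if(S_i)$ be the optimal value. We first bound $F$ from below by the usual random merging argument (see [3]). Take a partition of maximum modularity, and put each community into a set $A$ independently with probability $1/2$. By (2.1), the expectation of $q(A)$ is $Q_{\max}/4$. For an outcome with $q(A)\ge Q_{\max}/4$,

$$F\ge q(A)\big(x(A)+x(V\setminus A)\big)\ge q(A)\big(v(A)^2+(1-v(A))^2\big)\ge Q_{\max}/8 .$$

In particular $k\ge1$.

Suppose that $T\ne\emptyset$. Apply Lemma 3 with $h=\min\{k,\lceil3/a\rceil\}$, so that $b\le4/a$. With $\delta=\Delta/(2L)$ we have $\sigma\le\delta v(R)$.

Let $i\le h$. If $v_i<4\delta/a$, then $q_i<4\delta/a$. Otherwise $b\sigma\le v_iv(R)$, and since $x_i\le v_i$, the minimum in (3.3) is at least $v(R)$. In both cases $q_i\le5\delta/a^2$. Using (3.2) and $a\le1/2$, we get

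$$F\le\sum_iq_i\le\Big(\frac3a+1\Big)\frac{5\delta}{a^2}+\frac\delta a<\frac{18\delta}{a^3}.$$

Thus $Q_{\max}<72\Delta/(a^3L)$, contrary to (3.4). □

**Corollary 5.** *If $n\ge\Delta(\Delta+1+144/a^3)$, then every optimal partition has at most $K(\lambda)$ communities.*

*Proof.* We bound modularity through a spanning forest, in the spirit of [10]. A minimal spanning subgraph without isolated nodes is a forest of stars with at least $n/2$ links. The node set of each star has volume at most $\Delta(\Delta+1)/(2L)$. Taking these sets as communities gives $Q_{\max}\ge(n-\Delta(\Delta+1))/(2L)$, so (3.4) holds. □

Next we drop all conditions on modularity and degrees.

**Theorem 6.** *There is an absolute constant $K_0$ such that, for $-1\le\lambda\le-1/2$, every optimal partition of every network has at most $K_0$ modules.*

*Proof.* Dividing (2.2) by $x(X)^\mu$ when $x(X)>0$ shows that it remains true if $\mu$ is decreased. We may therefore use (2.2), Lemmas 1 and 3, and the proof of Theorem 2 with

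$$\mu=1/2,\qquad a=1-2^{-1/2}=0.2928\ldots$$

We need only one other consequence of optimality: every node of a module has a neighbour in that module. Otherwise, separating that node would keep $x$ fixed and increase $q$.

Suppose that there is a sequence of networks and optimal partitions with $k\to\infty$. All asymptotic notation refers to this sequence, and we pass to subsequences freely. By Theorem 2 we may assume $T\ne\emptyset$.

Let $M$ be the maximum of $q(X)$ over unions of blocks, and put

$$s_j=\sqrt{x_j},\qquad\phi_j=\frac{s_jq_j}M-v_j .$$

A maximizing set and its complement both have $q=M$ and $\sqrt x\ge v$. Adding (2.2) for these two sets gives $M\le\sum_js_jq_j$. Since $\sum_jv_j+v(T)=1$ and $q_j\le M$,

$$v(T)\le\sum_j\phi_j,\qquad\phi_j\le s_j-v_j\le\sqrt{q_j}. \tag{3.5}$$

We obtain a contradiction in each of three cases.

**Case 1: $M=o(v(T)^2)$.** Rescale $q,x,w$ by $1/M$, and $v,s,\phi$ by $1/\sqrt M$. Then $q_j\le1$, $\phi_j\le1$ and $v(T)\to\infty$.

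Let $W=\sum_{i\ne j}w_{ij}$, summed over ordered pairs. By (2.1),

$$W=\sum_jq_j-q(T)\le\sum_jq_j+v(T)^2 .$$

Lemma 1(b) gives $W\ge a\sum_j(j-1)q_j$, so $\sum_jq_j\le g+W/(ag)$ for every positive integer $g$. Taking $g=\lceil v(T)\rceil$ yields

$$W\le(1+o(1))\,v(T)^2. \tag{3.6}$$

Call $j$ *exceptional* if $v_j^2<0.28q_j$. For distinct exceptional $i,j$, Lemma 1(b) gives

$$\sqrt{a_{ij}a_{ji}q_iq_j}\le v_iv_j<0.28\sqrt{q_iq_j}.$$

But $\sqrt{a_{ij}a_{ji}}$ is a continuous function of $x_i/x_j$, with value $a>0.28$ at $1$. So the exceptional $x_j$ decrease at least geometrically. They are all at most $1.28$, and hence the exceptional indices contribute at most $O(1)$ to $\sum_j\phi_j$.

Let $J$ be the set of nonexceptional indices with $\phi_j>0$, and put $\Phi=\sum_{j\in J}\phi_j$. By (3.5), $\Phi\ge v(T)-O(1)$. For $0<q\le1$, the function $q\sqrt{v^2+q}-v$ decreases in $v$. Thus, for $j\in J$,

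$$0<\phi_j\le\sqrt{q_j}\big(\sqrt{1.28}\,q_j-\sqrt{0.28}\big)\le1.14\,(q_j-0.46).$$

Take distinct $i,j\in J$ and put $z=(q_i+q_j)/2\in(0.46,1]$. Lemma 1(b) gives $w_{ij}\ge0.23a>0.06$, and $q(S_i\cup S_j)\le1$ gives $w_{ij}\ge z-1/2$. Therefore

$$\phi_i\phi_j\le1.3(z-0.46)^2\le0.8\max\{0.06,\,z-1/2\}\le0.8\,w_{ij}.$$

The middle inequality is immediate for $z\le0.6$. On $[0.6,1]$ it follows by convexity from its two endpoints. Summing gives $\Phi^2\le0.8W+\Phi$. This contradicts (3.6), because $\Phi\ge v(T)-O(1)$.

**Preparation for the other cases.** We may now assume $M\ge c\,v(T)^2\ge c\sigma$ for a constant $c>0$. By (3.2), we can fix $h\ge3/a$ so that $q_j\le M/10$ for all $j>h$. Let $R$ be as in Lemma 3, and put $\pi_j=x_j/v_j$. Lemma 1(b) gives $aq_j\le2v_jv_{j-1}$ for $j\ge2$. Hence

$$v_j\le s_j\le\pi_j\le v_j+\frac{2v_{j-1}}a,\qquad\sum_{j\ge h+2}\pi_j\le7.9\,v(R). \tag{3.7}$$

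Let $u_0$ be an unassigned node of largest degree, and put $t=v(u_0)$. Then $\sigma\le t\,v(R)$.

**Case 2: $t=o(v(R))$.** Here $\sigma=o(v(R)^2)$. We claim that $s_j-v_j=o(v(R))$ for $j\le h+1$.

By (3.5), this holds whenever $q_j=o(v(R)^2)$. That covers $j=h+1$, by (3.2), and each $j\le h$ for which the minimum in (3.3) is $1$. For the other $j\le h$, (3.3) gives

$$\frac{q_j}{x_j}=o\left(\frac{v(R)}{v(R)+v_j}\right).$$

Then $s_j=(1+o(1))v_j$, and $s_j-v_j\le s_jq_j/x_j=o(v(R))$. This proves the claim.

Together with (3.7), the claim gives $\sum_{j>h}s_j\le9v(R)$ eventually. Since $\phi_j\le s_j/10-v_j$ for $j>h$, (3.5) yields

$$v(T)\le o(v(R))+0.9\,v(R)-\big(v(R)-v(T)\big),$$

which is impossible.

**Case 3: $v(R)=O(t)$.** We shall find a union $X$ of blocks which has far fewer links to $u_0$ than the null model predicts, so that $q(X)$ is too large.

Give each block of $R$ other than $S_{h+1}$ a *scale* and a *mass*. For a module $S_j$, both are $\pi_j$. For a node $u$, the scale is $\max\{v(u),1/d_u\}$ and the mass is $v(u)$. By (3.7) the total mass is $O(t)$, so some module has scale $O(t/k)$.

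Put $\Lambda=\ln k$. The number of disjoint intervals of the form $(\theta,\Lambda\theta]$ that fit in $[tk^{-2/3},tk^{-1/3}]$ tends to infinity. Choose one for which the blocks with scale in $(\theta,\Lambda\theta]$ have total mass $o(t)$.

Let $X$ be the union of the blocks with scale at most $\theta$. Then $\theta=o(t)$, and eventually $X\ne\emptyset$ and $u_0\notin X$. Lemma 1(a) gives

$$q(X)\le\sum_{S_j\subseteq X}\pi_jv_j\le\theta\,v(X). \tag{3.8}$$

Every block $C\subseteq X$ satisfies

$$v(C)\le\theta,\qquad\frac{|C|}{2L}\le\theta\,v(C). \tag{3.9}$$

For a node this follows from the definition of scale. For a module it follows from (3.7) and $|C|\le2l_C$, which holds because each node of $C$ has a neighbour in $C$.

We estimate $w(C,V\setminus X)$ in three parts. All estimates are uniform in $C$.

(i) *Unassigned nodes $u$ with $v(u)>\theta$.* The network is simple, so $e(C,u)\le|C|/(2L)$. By (3.9), $w(C,u)\ge(v(u)-\theta)v(C)\ge0$. These nodes include $u_0$, so they contribute at least $(t-\theta)v(C)$.

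(ii) *Modules outside $X$.* Their number is at most

$$h+1+\frac{o(t)}\theta+\frac{O(t)}{\Lambda\theta}=o(t/\theta).$$

By Lemma 1(b) and (c), each contributes at least $-\theta v(C)/2$. Their total is at least $-o(t)v(C)$.

(iii) *The set $Z$ of the other unassigned nodes outside $X$.* Each $z\in Z$ has scale $1/d_z>\theta$, so $v(z)<1/(2L\theta)\le v(C)$. Let $Z_1$ consist of those with scale at most $\Lambda\theta$, and put $Z_2=Z\setminus Z_1$. Then $v(Z_1)=o(t)$, and $v(z)<v(C)/\Lambda$ for $z\in Z_2$.

If $C$ is a module, Lemma 1(c) gives

$$w(C,Z)\ge-\tfrac12v(C)\big(v(Z_1)+v(Z_2)/\Lambda\big)=-o(t)v(C).$$

Suppose instead that $C=\{u\}$. For each $Y\subseteq Z$, Lemma 1(a) gives $q(Y\cup\{u\})\le0$, and hence $2e(u,Y)\le(v(u)+v(Y))^2$. Any $Y\subseteq Z$ can be split greedily into at most $1+v(Y)/v(u)$ groups, each of volume at most $2v(u)$. Applying the last inequality to each group gives

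$$e(u,Y)\le\tfrac92v(u)\big(v(u)+v(Y)\big). \tag{3.10}$$

In particular $e(u,Z_1)=o(t)v(u)$.

Now let $Y$ be the set of neighbours of $u$ in $Z_2$. Each $z\in Y$ has $e(u,z)=v(z)/d_z\ge\Lambda v(u)v(z)$. Once $\Lambda\ge9$, (3.10) forces $v(Y)\le v(u)$, and then $e(u,Z_2)\le9v(u)^2=o(t)v(u)$. So again $w(C,Z)\ge-o(t)v(C)$.

Adding (i)–(iii) and summing over the blocks $C\subseteq X$, we obtain

$$q(X)=w(X,V\setminus X)\ge(1-o(1))\,t\,v(X).$$

This contradicts (3.8) and completes the proof. □

## 4 Results on artificial networks

Two families of networks show that the number $K(\lambda)$ and the threshold $-1/2$ are best possible.

### 4.1 Clique networks

The circle-like clique network of [5, 12] is a ring of equal cliques in which consecutive cliques are joined by one link.

**Theorem 7.** *Let $3\le k\le K(\lambda)$ and $m\ge2$. In the disjoint union of $k$ cliques of order $m$, the cliques form an optimal partition, and it is the only one if $k<1+1/a$.*

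*If $1/a$ is not an integer and $m$ is sufficiently large, then every optimal partition of the circle-like network of $K(\lambda)$ cliques of order $m$ has exactly $K(\lambda)$ communities, all of them modules.*

The proof is in Appendix A.

### 4.2 A clique joined to a matching

Let $G_r$ consist of a clique on $3r$ nodes and $r$ disjoint links on $2r$ further nodes, together with all links between these two node sets. It is connected and has $n=5r$ nodes.

**Theorem 8.** *Fix $-1/2<\lambda<0$. For sufficiently large $r$, every optimal partition of $G_r$ has at least $n/1500$ modules.*

*Proof.* The two node sets have total degrees $D_1=3r(5r-1)$ and $D_2=2r(3r+1)$, so $2L=21r^2-r$. Let $A$ contain a fraction $\alpha$ of the first set and a fraction $\beta$ of the second. Then

$$2l_A\le3r\alpha(3r\alpha-1)+12r^2\alpha\beta+2r\beta,\qquad d_A=D_1\alpha+D_2\beta .$$

Rearranging, we obtain

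$$2Lq(A)\le2r\beta(1-\beta)-3r\alpha(1-\alpha)-D(\alpha-\beta)^2,$$

where

$$D=6r^2-\frac{D_1D_2}{2L}=6r^2\,\frac{6r^2-3r+1}{21r^2-r}\ge r^2 .$$

Put $\xi=r|\alpha-\beta|$. Since $\beta(1-\beta)\le\alpha(1-\alpha)+|\alpha-\beta|$,

$$2Lq(A)\le2\xi-\xi^2-r\alpha(1-\alpha)\le1. \tag{4.1}$$

If $A$ is a module, then $\xi<2$ and $r\alpha(1-\alpha)<1$. When $\alpha\le1/2$, this gives $r\alpha<2$ and $r\beta<4$, so $|A|\le12$. When $\alpha\ge1/2$, it gives $|V\setminus A|\le12$ in the same way.

A module of the first kind has at most $66$ links. For $n>24$, a partition has at most one module of the second kind. By (4.1), an optimal partition with $k$ modules and value $F=\sum_if(S_i)$ therefore satisfies

$$2LF\le1+66kL^{-\mu}.$$

On the other hand, the two ends of each of the $r$ disjoint links form a set with

$$2Lq=2-\frac{4(3r+1)^2}{21r^2-r}\longrightarrow\frac27 .$$

Taking these $r$ sets and leaving the other nodes single gives $2LF\ge rL^{-\mu}/4$ for large $r$. Hence $k\ge(r/4-L^\mu)/66$. Since $\mu<1/2$, we have $L^\mu=o(r)$, and so $k\ge r/300$ for large $r$. □

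## 5 Discussion

The closest earlier result is Theorem 5 of [12], the bound of two modules for $\lambda<-1$. Formula (1.1) also equals $2$ in that range, so Theorem 2 continues that bound over the negative parameters. Since $K(-1)=3$, Theorem 7 shows that the strict inequality $\lambda<-1$ in [12] is necessary.

Partitions that no merge improves were studied by Busch, Beiró and Alvarez-Hamelin [2] for the modularity of Reichardt and Bornholdt (RB) [11]. Their bound on the number of communities grows with $L$. No bound independent of the network can exist for the RB method with a positive parameter, since it always separates connected components. By contrast, Theorem 4 shows that for $\lambda<0$, given more than $K(\lambda)$ disjoint equal cliques of large order, $MQ_\lambda$ places nodes of different components in one community.

Fortunato [4] observed that the most modular network for averaged modularity has two communities at every size. That calculation optimizes over networks as well as partitions, so it gives no bound for a prescribed network. Louf, McDiarmid and Skerman [7] refined the resolution limit of ordinary modularity in terms of expansion, where the scale still depends on $L$.

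Dense networks whose modularity is zero or nearly zero were studied by McDiarmid and Skerman [8]. The networks $G_r$ also have nearly zero modularity. This is unavoidable: by Theorem 4, at fixed $\lambda$ a network can exceed $K(\lambda)$ only if $Q_{\max}=O(\Delta/L)$.

## 6 Conclusions

A fixed negative parameter limits the number of communities that $MQ_\lambda$ can return. On networks satisfying (3.4), including all sufficiently large networks of bounded degree, that number is at most $K(\lambda)$, and the bound is attained under (3.4). To obtain $k\ge3$ communities on such a network with a negative parameter, one needs

$$|\lambda|\le\log_2\frac{k-1}{k-2}.$$

Over all simple networks, the largest possible number of modules is bounded for $-1\le\lambda\le-1/2$ and is linear in $n$ for each $-1/2<\lambda<0$. Our proof gives no explicit value of the constant $K_0$. Theorem 7 shows that $K_0\ge4$, and its least value remains open.

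## Appendix A: optimal partitions of clique networks

We prove Theorem 7. The condition $k\le1+1/a$ is equivalent to

$$2^\mu(k-2)\le k-1. \tag{A.1}$$

In the disjoint union, let $A$ contain fractions $\theta_1,\dots,\theta_k$ of the cliques. Put $y=\sum_c\theta_c$ and $z=\lfloor y\rfloor+(y-\lfloor y\rfloor)^2$. Then $v(A)=y/k$ and $kx(A)\le\sum_c\theta_c^2\le z\le y$. If $A$ is a module, then $kz>y^2$ and $f(A)\le k^{-2-\mu}z^\mu(kz-y^2)$. We show that

$$z^\mu(kz-y^2)\le(k-1)y. \tag{A.2}$$

If $0<y\le1$, the left-hand side is $(k-1)y^{2+2\mu}$. So (A.2) holds, with equality only at $y=1$.

If $y\ge2$, the left-hand side is at most $y\cdot y^\mu(k-y)$. By (A.1), $\mu(k-2)\le\mu/(2^\mu-1)<2$, so $y^\mu(k-y)$ decreases for $y\ge2$. Thus (A.2) follows from (A.1), and it is strict if (A.1) is strict.

If $y=1+s$ with $0<s<1$, then $z=1+s^2$. The function $(1+s^2)^\mu$ is convex on $[0,1]$, so (A.1) gives $z^\mu\le1+s/(k-2)$. Also $z/y\le1-s(1-s)/2$. Hence

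$$\frac{z^\mu(kz-y^2)}y\le\Big(1+\frac s{k-2}\Big)\Big(k-1-s-\frac{ks(1-s)}2\Big)\le k-1+s(1-s)\Big(\frac1{k-2}-\frac k2\Big)<k-1 .$$

Thus $f(A)\le k^{-2-\mu}(k-1)y$ for every module, and the same bound is trivial for other sets. Summing over a partition gives $\sum_Af(A)\le k^{-1-\mu}(k-1)$, which the cliques attain. If (A.1) is strict, equality forces $y=\sum_c\theta_c^2=1$ for every community, so every community is one of the cliques.

Finally, suppose $k=K(\lambda)<1+1/a$, and let $m\to\infty$ in the circle-like network. Here $\Delta/L\to0$ and $Q_{\max}\ge1-1/k-o(1)$. By Theorem 4, optimal partitions eventually consist of at most $k$ modules.

Given any sequence of such partitions, pass to a subsequence along which the vectors $(\theta_c)$ of all the communities converge. The ring links have no effect in the limit, where $x=\sum_c\theta_c^2/k$ and $v=y/k$. The limiting value is at least that of the clique partition. By the equality case above, each limiting vector is zero or a coordinate unit vector. These vectors sum to $(1,\dots,1)$, so there are at least $k$ communities. □
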